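# Optimal scale parameter for principal component analysis with Gaussian kernel in high-dimensional settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which scale parameter $\gamma$ is best for clustering high-dimensional data by kernel principal component analysis (KPCA) with the Gaussian kernel. For two spherical normal classes that differ in mean and variance, we show that $1/\gamma$ should be the sum of two reciprocals: that of the within-class total variance and that of the between-class sum of squares. With this $\gamma$, the KPCA is optimal among all procedures in two senses. It is asymptotically minimax, constant included, for the latent scores of a location-scale model, and it reaches the information-theoretic threshold for exact recovery of the classes. We give a data-driven $\gamma$ with the same properties, and show that maximizing the eigengap can miss the optimum by an unbounded factor.

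*AMS subject classifications:* primary 62H25; secondary 62H30, 62C20

*Keywords:* Bandwidth selection, Exact recovery, HDLSS, Minimax estimation, PC score

## 1. Introduction

Principal component analysis (PCA) is widely used to cluster high-dimension, low-sample-size (HDLSS) data. Yata and Aoshima [17] studied the scores of the linear PCA (LPCA) in mixture models. Nakayama et al. [12] studied the kernel PCA (KPCA) when the dimension $d$ grows and the sample size $n$ is fixed. They showed that the Gaussian kernel detects a difference in variances as well as a difference in means, and proposed to choose its scale parameter by maximizing an eigengap. For $n$ proportional to $d$, El Karoui [7] linearized kernel matrices. In the same regime, Couillet and Benaych-Georges [6] described the isolated eigenvectors of the normalized Laplacian for a fixed kernel and suggested a grid search over kernels. Amini and Razaee [2], Vankadara and Ghoshdastidar [15] and Lin et al. [9] gave sufficient conditions for partial or exact recovery by kernel methods. For equal variances, Ndaoud [13] found the sharp threshold for exact recovery, and Abbe et al. [1] attained it by a linear spectral method. To our knowledge, the best scale parameter has not been identified, nor has the resulting KPCA been compared with all other procedures. We do both in this paper.

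Let $x_1,\dots,x_n\in\mathbb R^d$ be independent, with $n_i$ of them taken from $\Pi_i:N_d(\mu_i,\Sigma_i)$, $i\in\{1,2\}$. We take $\Sigma_i=c_iI$ until Appendix A. Write $\eta_i=n_i/n$ and

$$\sigma^2=\eta_1c_1+\eta_2c_2,\qquad \Delta_\mu=\|\mu_1-\mu_2\|^2,\qquad \Delta_\Sigma=|\mathrm{tr}(\Sigma_1)-\mathrm{tr}(\Sigma_2)|.$$

Let $K$ have entries $\exp(-\|x_i-x_j\|^2/\gamma)$, and put $P=I-n^{-1}\mathbf 1\mathbf 1^\top$ and $K_0=PKP$. Let $\hat\lambda_1(\gamma)\ge\hat\lambda_2(\gamma)$ be the two largest eigenvalues of $K_0$, and let $\hat u$ be its first unit eigenvector. The first PC scores are $s_j=\sqrt n\,\hat u_j$. We show that the best scale parameter $\gamma_o$ is given by

$$\frac1{\gamma_o}=\frac1{d\sigma^2}+\frac{n}{n_1n_2\Delta_\mu}.\tag{1}$$

Although the advantage of the Gaussian kernel lies in its use of $\Delta_\Sigma$, this quantity does not appear in (1).

Section 2 explains the role of $\gamma$. Section 3 derives (1) and proves that the KPCA with $\gamma_o$ is asymptotically minimax. Section 4 shows that the same $\gamma_o$ attains the threshold for exact recovery. Section 5 estimates $\gamma_o$ from unlabeled data. All limits are taken as $n\to\infty$ with $n=O(d)$, so that $d$ may be proportional to $n$ or arbitrarily larger. We write $a\asymp b$ when $a/b$ is bounded away from $0$ and $\infty$. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{2,\infty}$ is the largest Euclidean norm of a row. Auxiliary random variables may be defined on an enlarged probability space.

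## 2. Motivations of the scale parameter

### 2.1. A location-scale model

We work with the model

$$x_j=\mu_0+t_j\mu+\sigma(1+\varepsilon t_j)^{1/2}z_j,\qquad \sum_{j}t_j=0,\quad\sum_{j}t_j^2=n,\tag{2}$$

where the $z_j$ are i.i.d. $N_d(0,I)$ and $t=(t_1,\dots,t_n)^\top$ is an unknown vector of latent scores. We fix the sign of $\hat u$ by $\hat u^\top t\ge0$. Let

$$\ell=\log n,\qquad\omega=\sqrt{d/n},\qquad\theta=\|\mu\|^2/\sigma^2,\qquad\nu=d\varepsilon^2/2,\qquad\tau=d\sigma^2/\gamma .$$

The two-class model is the case in which $t_j$ equals $t_+=\sqrt{n_2/n_1}$ on $\Pi_1$ and $t_-=-\sqrt{n_1/n_2}$ on $\Pi_2$. Then $\theta=\eta_1\eta_2\Delta_\mu/\sigma^2$ and $\nu=\eta_1\eta_2\Delta_\Sigma^2/(2d\sigma^4)$. In general we define

$$\tau_o=1+\omega^2/\theta,\qquad\gamma_o=d\sigma^2/\tau_o,\qquad\rho=\theta/\tau_o,$$

which agrees with (1). We let $\gamma$ range over $\mathcal G=[\sigma^2\sqrt{nd}/\ell,\infty)$, that is, $0<\tau\le\omega\ell$.

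### 2.2. The Gaussian kernel as a weighted linear kernel

We assume the following condition:

**(A-i)** $(1+\nu)\|t\|_\infty^2=O(\ell)$ and $\theta=O(\omega\ell)$.

Let $\Lambda=\omega+\theta+\tau(1+\nu)$, $\delta=(1+\tau)\sqrt{\ell/d}$ and

$$M=\frac{\gamma}{2n\sigma^2}\{e^{2\tau}(K_0-P)+P\}.$$

We regard $M$, and other doubly centered matrices, as operators on $\mathbf 1^\perp$. Thus $\hat u$ is the first eigenvector of $M$.

**Lemma 1.** *Assume (A-i). There are a $d\times n$ matrix $Z'$ and an $n$-vector $g$, all of whose entries are independent $N(0,1)$, with the following property. Let $X'=\mu t^\top/\sigma+Z'$, $f=\sqrt\nu\,t+g$ and*

$$\widetilde M=n^{-1}P(X'^\top X'-dI+\tau ff^\top)P.$$

*Then $M-\widetilde M=P(E_0+E_1)P$, where $E_0$ is diagonal and, uniformly in $\gamma\in\mathcal G$,*

$$\|E_0\|=O_P(\omega\sqrt{\ell/n}),\qquad\|E_1\|=O_P(\delta\Lambda),\qquad\|E_1\|_{2,\infty}=O_P(\delta\omega)+o_P(\Lambda/\sqrt n).$$

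*In particular, $\|M-\widetilde M\|=o_P(\Lambda)$.*

Hence the KPCA acts as the LPCA of homoscedastic data with one extra variable $f$. This variable represents the squared norms, its noise is independent of the rest, and $\gamma$ sets its weight $\tau$.

**Remark 1.** The Taylor expansion behind Lemma 1 goes back to [6,7], where $n\asymp d$ and $\tau\asymp1$. Here $\tau$ must be allowed to diverge, and we also need the exact independence and the row-wise bound.

## 3. Kernel PCA for moderate signals

In this section, both signals are at the level where the clustering error neither vanishes nor is trivial:

**(A-ii)** $\theta\asymp\omega$ and $\nu\asymp1$.

### 3.1. Asymptotic properties of the PC scores

Define $w\in(0,1)$ and $q(\gamma)$ by

$$\tau=\frac{(1-w)(\theta+w)}{w(\nu+1-w)},\qquad q(\gamma)=\frac{(1-\omega^2w^2/\theta^2)_+}{1+w^2/\theta+(1-w)^2/\nu}.\tag{3}$$

The first expression decreases from $\infty$ to $0$ as $w$ increases, so $w$ is well defined.

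**Theorem 1.** *Assume (A-i) and (A-ii). Then*

$$\sup_{\gamma\in\mathcal G}\big|(\hat u^\top t)^2/n-q(\gamma)\big|=o_P(1).$$

*If $\gamma\in\mathcal G$ is nonrandom and $\liminf q(\gamma)>0$, there are i.i.d. $N(0,1)$ variables $\zeta_j$ such that, with $q=q(\gamma)$,*

$$n^{-1}\sum_j\big(s_j-\sqrt q\,t_j-\sqrt{1-q}\,\zeta_j\big)^2=o_P(1).\tag{4}$$

For two classes of equal size, (4) shows that the sign of $s_j$ misclassifies a proportion $\Phi(-\sqrt{q/(1-q)})+o_P(1)$ of the sample. As $\gamma\to\infty$, $q(\gamma)$ tends to the known value for the LPCA (cf. [14]),

$$q_L=(1-\omega^2/\theta^2)_+/(1+1/\theta).$$

As $\gamma\to0$, the expression in (3) tends to $q_N=\nu/(1+\nu)$, the value for the squared norms alone.

**Theorem 2.** *For $\theta,\nu>0$, the function $q(\gamma)$ has its unique maximum at $\gamma_o$. The maximum $q_o$ is the unique root in $(0,1)$ of*

$$\frac{q}{1-q}=\nu+\frac{\theta^2q}{\omega^2+\theta q}.\tag{5}$$

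*Under (A-ii), $q(\gamma)=q_o+o(1)$ if and only if $\gamma/\gamma_o\to1$.*

When $n=o(d)$, we have $\gamma_o\sim n\|\mu\|^2\asymp\sigma^2\sqrt{nd}$. In that case every $\gamma\asymp d\sigma^2$, including the median squared distance, gives $w\to1$ and gains nothing over the LPCA.

**Remark 2.** Hong et al. [8] and Baharav et al. [3] found optimal weights for stacking independent data matrices whose dimensions are all proportional. Formally setting one aspect ratio to zero in the formulas of [3] gives $\tau_o$ and (5). Lemma 1 is what connects that calculation with the Gaussian kernel.

### 3.2. Optimality among all procedures

Given sequences $\theta$ and $\nu$, let $\mathcal P$ be the set of parameters of (2) that satisfy $\|t\|_\infty\le2\sqrt\ell$ and whose own values of $\theta$ and $\nu$ are within factors $1\pm n^{-1/4}$ of the given ones.

**Theorem 3.** *Assume (A-ii). For every sequence of unit vectors $u=u(x_1,\dots,x_n)$,*

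$$\inf_{\mathcal P}E\{(u^\top t)^2/n\}\le q_o+o(1).$$

Thus no other kernel, and no other method, improves on the Gaussian kernel with $\gamma_o$ uniformly over $\mathcal P$. The proof also gives the reason: under normal priors on $t$ and $\mu$, the first PC score with $\gamma_o$ is asymptotically proportional to the posterior mean of $t$.

**Remark 3.** For homoscedastic spiked models, Bayes risks have been computed through the free energy; see Miolane [11]. Our proof uses an integration by parts instead. Theorem 3 concerns general latent scores. If $t$ is known to take two values, a method that exploits this may do better under (A-ii). The next section shows that such knowledge does not lower the threshold for exact recovery.

## 4. Kernel PCA for exact recovery

We now consider two classes and stronger signals:

**(A-iii)** The two-class model holds with $\eta_1\eta_2\asymp1$, $\rho\asymp\ell$ and $\nu=O(\ell)$.

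This implies (A-i), because $\theta^2=\rho(\theta+\omega^2)$. Let $\kappa=\gamma_o/\gamma$.

**Theorem 4.** *Assume (A-iii). There are independent $N(0,1)$ variables $g_j,g'_j$ such that, for every fixed $C>0$,*

$$\sup_{0<\kappa\le C}\ \max_j\Big|s_j-t_j-\frac{\sqrt\rho\,g'_j+\kappa\sqrt\nu\,g_j}{\rho+\kappa\nu}\Big|=o_P(1).$$

The squared distance between the two class centers, divided by the noise variance, is therefore

$$\mathrm{SNR}(\gamma)=\frac{(\rho+\kappa\nu)^2}{\eta_1\eta_2(\rho+\kappa^2\nu)}=\frac1{\eta_1\eta_2}\Big\{\rho+\nu-\frac{\rho\nu(1-\kappa)^2}{\rho+\kappa^2\nu}\Big\}.$$

It is again largest at $\gamma_o$, where

$$\mathrm{SNR}(\gamma_o)=\frac{\Delta_\mu^2}{\sigma^2\Delta_\mu+\sigma^4dn/(n_1n_2)}+\frac{\Delta_\Sigma^2}{2d\sigma^4}.$$

**Corollary 1.** *Assume (A-iii), and let $\gamma$ be nonrandom with $\kappa=O(1)$. The following hold with probability tending to one.*

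*(i) If $\liminf\mathrm{SNR}(\gamma)/\ell>8$, splitting the scores at $\sum_js_j^3/(2n)$ recovers the two classes exactly.*

*(ii) If $\limsup\mathrm{SNR}(\gamma)/\ell<8$, no threshold on the scores does so.*

At $\gamma_o$, the condition in (i) cannot be improved by any method.

**Proposition 1.** *Let $\eta_1,\theta,\nu$ satisfy (A-iii) and $\limsup\mathrm{SNR}(\gamma_o)/\ell<8$. In (2), drop the two constraints on $t$, draw the $t_j$ independently from $\{t_+,t_-\}$ with probabilities $\eta_1,\eta_2$, and draw $\mu$ from $N_d(0,\theta\sigma^2I/d)$. Then every procedure recovers the partition with probability $o(1)$.*

Under this prior, the realized values of $\eta_1$, $\theta$ and $\nu$ are $1+o_P(1)$ times the nominal ones. For $\Delta_\Sigma=0$ and $n_1=n_2$, the threshold is that of Ndaoud [13]. When $\nu\asymp\ell$, changing $\gamma_o$ by any fixed factor other than one gives a strictly worse threshold.

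## 5. How to choose $\gamma$

### 5.1. A rule based on the first eigenvalue

The first eigenvalue of the LPCA does not reveal $\Delta_\mu$ when $\theta<\omega$, so we use the kernel eigenvalue itself. Let $S$ be the sample covariance matrix, and let $\hat\psi$ have entries $\|x_j-\bar x\|^2-n^{-1}\sum_i\|x_i-\bar x\|^2$. Put

$$R(\gamma)=\frac\gamma2\Big[1+e^{2\mathrm{tr}(S)/\gamma}\{\hat\lambda_1(\gamma)-1\}\Big]-\frac{\|\hat\psi\|^2}{2\gamma}.$$

It turns out that $R(\gamma_o)$ estimates $n\|\mu\|^2$, which makes (1) an equation in $\gamma$. Define

$$\hat\gamma=\max\Big\{\gamma\in[\|\hat\psi\|/\ell,\ \mathrm{tr}(S)]:\ \Big(\frac1\gamma-\frac1{\mathrm{tr}(S)}\Big)R(\gamma)\ge1\Big\},\tag{6}$$

with $\hat\gamma=\|\hat\psi\|/\ell$ if the set is empty.

**Theorem 5.** *(i) Under (A-i) and (A-ii), $\hat\gamma/\gamma_o=1+o_P(1)$, and the KPCA with $\hat\gamma$ satisfies (4) with $q=q_o$. It attains the bound of Theorem 3.*

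*(ii) Under (A-iii), $\hat\gamma/\gamma_o=1+o_P(1)$. If $\liminf\mathrm{SNR}(\gamma_o)/\ell>8$, the conclusion of Corollary 1(i) holds for the KPCA with $\hat\gamma$.*

### 5.2. Performances

Nakayama et al. [12] maximize $\hat\lambda_1(\gamma)-\hat\lambda_2(\gamma)$ over a set of candidates that contains $\mathrm{tr}(S)$. Let $\check\gamma$ be a maximizer over any such set.

**Proposition 2.** *Assume (A-i), (A-ii), $n\ell^2=o(d)$ and $\liminf\theta/\omega>1$. Then $\check\gamma/\gamma_o\to\infty$ in probability, and the KPCA with $\check\gamma$ has $(\hat u^\top t)^2/n=q_L+o_P(1)$.*

Table 1 shows the size of the loss. Its entries are limits computed from (3) and (5), not simulation results.

**Table 1.** Limits of $q$, with error rates in parentheses, for $n_1=n_2$ and $n=o(d)$.

| $\theta^2/\omega^2$ | $\nu$ | $q_L$ | $q_N$ | $q_o$ |
|---|---|---|---|---|
| 1 | 1 | 0 | 0.5 (0.159) | 0.618 (0.102) |
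| 2 | 1 | 0.5 (0.159) | 0.5 (0.159) | 0.707 (0.060) |
| 5 | 4 | 0.8 (0.023) | 0.8 (0.023) | 0.894 (0.002) |

## 6. Conclusion

The scale parameter of the Gaussian kernel weights the information in the norms against the information in the inner products. The weight given by (1) is the best one both for moderate signals and for exact recovery. With it, the first PC score meets lower bounds that hold for all procedures, and the rule (6) finds it without labels. Our results assume normal populations with proportional covariance matrices, and signals no stronger than the order needed for exact recovery. Non-normal data and several latent directions remain to be studied.

## Appendix A. General covariance matrices

Replace $\sigma z_j$ in (2) by $\Sigma^{1/2}z_j$. Put $\sigma^4=\mathrm{tr}(\Sigma^2)/d$ and $\nu=\varepsilon^2\mathrm{tr}(\Sigma)^2/\{2\mathrm{tr}(\Sigma^2)\}$, and keep the definitions of $\theta$, $\tau$, $\gamma_o$ and $\mathcal G$.

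**Proposition 3.** *If $n=o(d)$ and $\|\Sigma\|=O(\mathrm{tr}(\Sigma)/d)$, then Theorems 1 and 2 and the first sentence of Theorem 5(i) remain valid.*

For HDLSS data, the best scale parameter is thus asymptotic to the between-class sum of squares $n_1n_2\Delta_\mu/n$ for every such $\Sigma$, and (6) needs no change.

## Appendix B. Proofs

By invariance, we take $\mu_0=0$, $\sigma=1$ and $\varepsilon\ge0$. Let $X=(x_1,\dots,x_n)$, $Z=(z_1,\dots,z_n)$, $J=\mathbf 1\mathbf 1^\top$, $u_0=t/\sqrt n$ and

$$\sigma_j^2=1+\varepsilon t_j,\qquad\psi_j=\|x_j\|^2-d,\qquad y=\psi/\sqrt{2d},\qquad\xi_j=(\|z_j\|^2-d)/\sqrt{2d}.$$

Let $P_\perp$ be the projection onto $\{\mathbf 1,t\}^\perp$. The letters $c,C$ denote positive constants. Note that $\omega\ge c$, $\Lambda\ge c(1+\theta)$, and $\delta=O(\ell^{3/2}/\sqrt n)$ on $\mathcal G$. Vector and matrix remainders are measured in $\|\cdot\|$. We use four known results.

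**(T1)** (Komlós–Major–Tusnády; see [10].) If $g_j$ is the normal quantile transform of $\xi_j$, then $|\xi_j-g_j|\le C(1+\xi_j^2)/\sqrt d$ whenever $|\xi_j|\le c\sqrt d$.

**(T2)** [16, Corollary 5.35] The singular values of a $d\times n$ standard normal matrix lie within $\sqrt n+x$ of $\sqrt d$ with probability at least $1-2e^{-x^2/2}$.

**(T3)** [16, Theorem 5.62] Take $n$ independent unit vectors in $\mathbb R^p$, $p\ge n$, each with second moment matrix $I/p$. Their Gram matrix $B$, with the diagonal set to zero, satisfies $E\|B\|\le C(\ell\,E\|B\|_{2,\infty}^2)^{1/2}$.

**(T4)** [5, Theorem 2.1] Let an orthogonally invariant symmetric matrix have a compactly supported limiting spectral law, with Cauchy transform $G$ and right endpoint $b_+$, and let its extreme eigenvalues tend to the endpoints. Add an independent symmetric matrix of fixed rank with fixed nonzero eigenvalues. If the $i$th largest of these is $x>1/G(b_+)$, the $i$th largest eigenvalue of the sum tends to $G^{-1}(1/x)$. Otherwise it tends to $b_+$.

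**Proof of Lemma 1.** Write $z_j=r_jo_j$ with $r_j=\|z_j\|$. Let the $r'_j$ be independent copies of the $r_j$, let $Z'$ have columns $r'_jo_j$, and take $g$ from (T1). Lengths and directions are independent, so $(Z',g)$ has the stated law. We have $X=\mu t^\top+Z'D$ with $D=\mathrm{diag}(\sigma_jr_j/r'_j)$.

Put $h=Z'^\top\mu$. Gaussian tail bounds, (T2) and (A-i) give

$$\begin{gathered}\|\xi\|_\infty=O_P(\sqrt\ell),\quad\|D-I\|=O_P(\sqrt{\ell/d}),\quad\|h\|_\infty=O_P(\sqrt{\theta\ell}),\quad\|h\|=O_P(\sqrt{n\theta}),\\ \|Z'^\top Z'-dI\|=O_P(n\omega),\qquad\max_{i,j}|(Z'^\top Z'-dI)_{ij}|=O_P(\sqrt{d\ell}).\end{gathered}\tag{B.1}$$

Since $y_j-f_j=(\theta t_j^2+2t_jD_{jj}h_j)/\sqrt{2d}+\varepsilon t_j\xi_j+\xi_j-g_j$, we obtain

$$\|y-f\|_\infty=O_P(\ell^2/\sqrt n),\qquad\|y-f\|=O_P\{(\theta\|t\|_\infty+\sqrt\ell)/\omega\}.\tag{B.2}$$

In particular, $\|\psi\|_\infty=O_P(\sqrt{d\ell})$ and $\|\psi\|_\infty/\gamma=O_P(\delta)$.

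Let $a_j=e^{-\psi_j/\gamma}$ and $A=\mathrm{diag}(a)$. Let $H$ be $X^\top X$ with zero diagonal, and put $Q_{ij}=(\gamma/2)(e^{2H_{ij}/\gamma}-1)-H_{ij}$. Then, exactly,

$$nM=P\{(\gamma/2)aa^\top+(\gamma/2)(I-A^2)+AHA+AQA\}P.$$

The second term is diagonal with norm $O_P(\sqrt{d\ell})$, and we put it into $nE_0$. Call a matrix *admissible* if it obeys both bounds claimed for $E_1$. A matrix of norm $O_P(\delta\omega)$ is admissible. So is a matrix of norm $O_P(\delta\Lambda)$ whose entries are uniformly $o_P(\Lambda/n)$.

*Step 1.* With $\tilde y=\gamma(\mathbf 1-a)/\sqrt{2d}$, we have $(\gamma/2)Paa^\top P=\tau P\tilde y\tilde y^\top P$ and $\tilde y_j=y_j\{1+O_P(\delta)\}$. By (B.2) and (A-i), the matrix $\tau(\tilde y\tilde y^\top-ff^\top)/n$ has norm

$$O_P\big\{\tau\sqrt{1+\nu}\,\big(\delta\sqrt{1+\nu}+\theta\|t\|_\infty/\sqrt d\big)\big\}=O_P(\delta\Lambda).$$

Its entries are $o_P(\tau/n)$, so it is admissible.

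*Step 2.* Let $W_0$ be $Z'^\top Z'$ with zero diagonal. Apart from a diagonal matrix of norm $O_P(\sqrt{d\ell})$, the difference $AHA-(X'^\top X'-dI)$ is a sum of four terms $D_1YD_2-Y$. Here $Y$ is one of $W_0$, $\theta tt^\top$, $th^\top$, $ht^\top$, and the $D_i$ are diagonal with $\|D_i-I\|=O_P(\delta)$. After division by $n$, the first term has norm $O_P(\delta\omega)$. The others have norm $O_P(\delta\Lambda)$ and entries $O_P(\delta\ell\Lambda/n)$. All four are admissible.

*Step 3.* Write $H=N+L$ with $N=DW_0D$. By (B.1), the entries of $H$ are $O_P(\sqrt{d\ell})$ and those of $L$ are $O_P(\omega\ell^2)$. Also $\|H\|_{2,\infty}^2=O_P(nd)$ and $\|L\|_F=O_P(n\Lambda)$. Taylor's formula gives, uniformly in $i,j$,

$$|\gamma Q_{ij}-N_{ij}^2|=O_P\big(\delta H_{ij}^2+\sqrt{d\ell}\,|L_{ij}|\big).$$

Bound the first part by its row sums and the second by its Frobenius norm. With $\circ$ denoting the entrywise product, $A(Q-N\circ N/\gamma)A/n$ then has norm $O_P(\delta\Lambda)$ and entries $o_P(\tau/n)$. It is admissible.

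*Step 4.* Let $B_{ij}=(o_i^\top o_j)^2-1/d$ for $i\ne j$, let $B_{jj}=0$, and put $F=A\,\mathrm{diag}(\sigma_j^2r_j^2/d)$. Then $\|F-I\|=O_P(\delta)$ and

$$A(N\circ N)A/(n\gamma)=(\tau/n)F(dB-I+J)F.$$

The matrix $B$ is the off-diagonal Gram matrix of the $o_jo_j^\top-I/d$. These have constant norm and are isotropic in the space of traceless symmetric matrices. Given $o_j$, the $B_{ij}^2$ are i.i.d. with mean $O(d^{-2})$ and variance $O(d^{-4})$. Hence $E\|B\|_{2,\infty}^2=O(n/d^2)$, and (T3) gives $d\|B\|=O_P(\sqrt{n\ell})$. The term with $dB-I$ therefore has norm $O_P(\delta\omega)$. Finally, $PFJFP=P(F-I)J(F-I)P$, and $(\tau/n)(F-I)J(F-I)$ is admissible.

The probabilistic bounds used above do not involve $\gamma$, so the result is uniform on $\mathcal G$. $\square$

This proof used the constraints in (2) only through $\|t\|^2=O(n)$. Step 2 with $A=I$ also gives

$$\|X^\top X-X'^\top X'\|=o_P(n\omega).\tag{B.3}$$

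**Proof of Theorem 1.** Rotating $\mu$ onto a coordinate axis gives $X'^\top X'=f_1f_1^\top+V^\top V$. Here $f_1=\sqrt\theta\,t+g^*$, and $g^*$ and the $(d-1)\times n$ matrix $V$ are standard normal, independent of each other and of $g$. Put $W=P(V^\top V-dI)P/n$.

The vectors $u_0$, $Pg^*/\sqrt n$ and $Pg/\sqrt n$ are asymptotically orthonormal. After they are orthonormalized, $\widetilde M-W$ acts on their span, up to $o_P(\Lambda)$, as

$$T=\alpha\alpha^\top+\tau\beta\beta^\top,\qquad\alpha=(\sqrt\theta,1,0)^\top,\quad\beta=(\sqrt\nu,0,1)^\top.$$

Let $\varphi(x)=x+\omega^2/(x-1)$ for $x>1+\omega$, and $\varphi(x)=1+2\omega$ otherwise. Let $e_1=(1,0,0)^\top$. We claim that, for fixed $\iota\in\mathbb R$ and $i\in\{1,2\}$, uniformly on $\mathcal G$,

$$\lambda_i(M+\iota\Lambda u_0u_0^\top)=\varphi\{\lambda_i(T+\iota\Lambda e_1e_1^\top)\}+o_P(\Lambda).\tag{B.4}$$

By Lemma 1, we may replace $M$ by $\widetilde M$. First let $\tau\le C\omega$, and pass to a subsequence along which $\theta/\omega$, $\tau/\omega$ and $\nu$ converge and $1/\omega\to c_0\ge0$. The matrix $W/\omega$ is orthogonally invariant on $\mathbf 1^\perp$. Its limiting law is a centered Marchenko–Pastur law, or the semicircle law if $c_0=0$ [4]. In both cases $G^{-1}(x)=1/x+x/(1-c_0x)$, $b_+=2+c_0$ and $1/G(b_+)=1+c_0$. The extreme eigenvalues converge by (T2). Thus (T4) gives (B.4), and Lipschitz continuity in $\tau/\omega$ makes it uniform for $\tau\le C\omega$. For $\tau>C\omega$, Weyl's inequality and $|\varphi(x)-x_+|=O(\omega)$ bound the error by $O_P(\Lambda/C)+o_P(\Lambda)$. Letting $C\to\infty$ proves the claim.

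By (3), $v=(1,w/\sqrt\theta,(1-w)/\sqrt\nu)^\top$ is an eigenvector of $T$ with eigenvalue $b=1+\theta/w$. Its entries are positive, so $b=\lambda_1(T)\asymp\Lambda$. Moreover,

$$b-\lambda_2(T)=\big[\{1+\theta-\tau(1+\nu)\}^2+4\theta\tau\nu\big]^{1/2}\ge c\Lambda,$$

and $\varphi'$ is Lipschitz on $[b/2,\infty)$ with constant $O(1/\Lambda)$. Since $\varphi'(b)/\|v\|^2=q(\gamma)$, first-order perturbation in (B.4) gives, for small $\iota$,

$$\iota\Lambda(\hat u^\top u_0)^2\le\lambda_1(M+\iota\Lambda u_0u_0^\top)-\lambda_1(M)=\Lambda\{\iota q(\gamma)+O(\iota^2)+o_P(1)\}.$$

Taking both signs of $\iota$ and then $\iota\to0$ proves the first assertion.

If $\liminf q(\gamma)>0$, then $\varphi'(b)\ge c$, and (B.4) gives an eigengap of order $\Lambda$. By the Davis–Kahan theorem, $\hat u=\tilde u+o_P(1)$, where $\tilde u$ is the first eigenvector of $\widetilde M$ with $\tilde u^\top t\ge0$. The law of $\widetilde M$ is invariant under orthogonal maps that fix $\mathbf 1$ and $t$. Hence, as in [14], the direction of $P_\perp\tilde u$ is uniform, and is that of $P_\perp\zeta$ for a standard normal vector $\zeta$. This proves (4). $\square$

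**Proof of Theorem 2.** After division by $q$, the left side of (5) increases from $1$ to $\infty$ and the right side decreases from $\infty$. So $q_o$ exists and is unique. Put $k_1=(\omega^2+\theta q_o)/\theta^2$ and $k_2=q_o/\nu$. Then (5) reads $1/(1-q_o)=1/k_1+1/k_2$, and therefore

$$1-\frac{\omega^2w^2}{\theta^2}-q_o\Big\{1+\frac{w^2}\theta+\frac{(1-w)^2}\nu\Big\}=1-q_o-k_1w^2-k_2(1-w)^2=-(k_1+k_2)(w-w_o)^2,$$

where $w_o=(1-q_o)/k_1$ and $1-w_o=(1-q_o)/k_2$. Thus $q\le q_o$, with equality only at $w_o$. At this point,

$$\frac{1-w_o}{\nu+1-w_o}=1-q_o,\qquad\frac{\theta+w_o}{w_o}=\frac{1+\omega^2/\theta}{1-q_o},$$

so (3) gives $\tau=\tau_o$. Under (A-ii) we have $k_1,k_2\asymp1$, and the denominator of $q$ is bounded. Hence $q=q_o+o(1)$ if and only if $w-w_o\to0$. The last assertion follows because $|d\log\tau/dw|$ is bounded below everywhere and bounded above near $w_o$. $\square$

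**Proof of Theorem 3.** Draw $t\sim N_n(0,I)$ and $\mu\sim N_d(0,\theta I/d)$ independently. Let $x_j=t_j\mu+\sigma_jz_j$ with $\sigma_j^2=\chi(\varepsilon t_j)$ and $\varepsilon=\sqrt{2\nu/d}$. Here $\chi$ is a smooth function with values in $[1/2,2]$ and bounded derivatives, and $\chi(x)=1+x$ for $|x|\le1/4$. Standardizing $t$ changes it by $O_P(1)$, and yields a parameter in $\mathcal P$ with probability tending to one. It is therefore enough to show that, under this joint law,

$$|u^\top t|\le\sqrt{nq_o}+o_P(\sqrt n).\tag{B.5}$$

*Step 1: the score.* Let $p$ be the joint density of $(t,\mu,X)$, and put $\tilde t_j=t_j/\sigma_j^2$. Then

$$\partial_{t_j}\log p=-t_j+\frac{\mu^\top z_j}{\sigma_j}+\sqrt\nu\,\xi_j\frac{\chi'(\varepsilon t_j)}{\chi(\varepsilon t_j)},\qquad\nabla_\mu\log p=X\tilde t-(d/\theta+t^\top\tilde t)\mu.$$

Write $\simeq$ for equality up to a vector whose expected squared norm is $O(1)$. We have $\varepsilon=O(d^{-1/2})$, and all $L^k$-norms of $\|\mu\|^2-\theta$ are $O(\theta/\sqrt d)=O(n^{-1/2})$. It follows that $y\simeq\sqrt\nu\,t+\xi$ and

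$$\nabla_t\log p\simeq X^\top\mu+\sqrt\nu\,y-(1+\theta+\nu)t.$$

In every $L^k$-norm, $\|X\|^2=O(d)$, $\|\tilde t-t\|=O(1/\omega)$, $t^\top\tilde t-n=O(\sqrt n)$ and $\|X^\top\mu\|=O(\sqrt n\,\omega)$. Since $n\tau_o=n+d/\theta\asymp n\omega$,

$$(n\tau_o)^{-1}X^\top\nabla_\mu\log p\simeq(n\tau_o)^{-1}X^\top Xt-X^\top\mu.$$

Adding the two relations eliminates $\mu$:

$$\Xi:=\nabla_t\log p+\frac{X^\top\nabla_\mu\log p}{n\tau_o}=\sqrt\nu\,y-\Omega t+r,\qquad\Omega=(1+\theta+\nu)I-\frac{X^\top X}{n\tau_o},$$

where $E\|r\|^2=O(1)$.

*Step 2: the posterior mean.* By (B.3) and (T4), applied given $(t,\mu)$, the largest eigenvalue of $(X^\top X-dI)/n$ is $\varphi(1+\theta)+o_P(\omega)\le\tau_o+\theta+o_P(\omega)$. Also

$$\tau_o\Omega=\{\tau_o(1+\nu)+\theta\}I-(X^\top X-dI)/n.$$

Hence $\|\Omega\|=O_P(1)$, and the event $\mathcal E=\{\Omega\succeq\nu I/2\}$, which depends only on $X$, has probability tending to one. On $\mathcal E$, put $m=\sqrt\nu\,\Omega^{-1}y$, so that $t-m=\Omega^{-1}(r-\Xi)$. Since $E(\Xi\mid X)=0$, we get $E(t\mid X)=m+O_P(1)$.

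Let $U=u^\top(t-m)/\sqrt n$. Integrating by parts in $(t,\mu)$ for fixed $X$ gives

$$E(1_{\mathcal E}U\tanh U)=n^{-1/2}E(1_{\mathcal E}\,u^\top\Omega^{-1}r\,\tanh U)+n^{-1}E(1_{\mathcal E}\,u^\top\Omega^{-1}u\,\tanh'U)=O(n^{-1/2}).$$

Thus every unit vector $u=u(X)$ satisfies

$$u^\top t=u^\top m+o_P(\sqrt n).\tag{B.6}$$

*Step 3: the direction of $m$.* Taking $u=\mathbf 1/\sqrt n$ in (B.6) gives $Pm=m+o_P(\sqrt n)$. Taking $u=y/\|y\|$ gives $y^\top m/n=\sqrt\nu+o_P(1)$. Consequently $\|m\|\ge c\sqrt n$ with probability tending to one, and

$$(\Omega-yy^\top/n)m=(\sqrt\nu-y^\top m/n)y=o_P(\sqrt n).$$

By interlacing, all eigenvalues of $P(\Omega-yy^\top/n)P$ on $\mathbf 1^\perp$, except the smallest, are at least $\nu/2$ on $\mathcal E$. So the smallest is $o_P(1)$, with eigenvector $\pm m/\|m\|+o_P(1)$. By Lemma 1, (B.2) and (B.3), this matrix equals $(1+\nu+\rho)P-M/\tau_o+o_P(1)$ at $\gamma=\gamma_o$. Hence $\hat u=\pm m/\|m\|+o_P(1)$ at $\gamma_o$. Applying (B.6) to $u$ and to $\hat u$, we find

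$$|u^\top t|\le\|m\|+o_P(\sqrt n)=|\hat u^\top t|+o_P(\sqrt n).$$

Theorems 1 and 2, applied given the parameter, now yield (B.5). $\square$

**Proof of Theorem 4 and Corollary 1.** All bounds are uniform in $\kappa\le C$. From $\theta=\rho\tau_o$ and $\omega^2\le\theta^2/\rho$, we have

$$\omega+\sqrt\theta=O(\theta/\sqrt\ell),\qquad1+\tau=O(\theta/\ell),\qquad\Lambda\asymp\theta,\qquad\delta\omega=o(\theta/\sqrt n).\tag{B.7}$$

Also $\tau=O(\omega)$, so $\gamma\in\mathcal G$. By (B.1), $\widetilde M=(\theta+\tau\nu)u_0u_0^\top+O_P(\theta/\sqrt\ell)$. Its first eigenpair thus satisfies $\tilde\lambda=\theta+\tau\nu+O_P(\theta/\sqrt\ell)$ and $\tilde u=u_0+O_P(\ell^{-1/2})$. From $P_\perp\tilde u=P_\perp\widetilde M\tilde u/\tilde\lambda$, we get

$$r(\kappa):=P_\perp\tilde u-\frac{P_\perp\widetilde Mu_0}{\theta+\tau\nu}=O_P(1/\ell).$$

For fixed $\kappa$, the law of $r(\kappa)$ is rotation invariant in $\{\mathbf 1,t\}^\perp$. So $\|r\|_\infty\le4\sqrt{\ell/n}\,\|r\|$ with probability $1-O(n^{-3})$. As the eigengap is of order $\theta$ and $\|\partial_\kappa\widetilde M\|=O_P(\theta)$, the map $r(\kappa)$ is Lipschitz with constant $O_P(1)$. A grid of $n$ values of $\kappa$ then gives $\sup_\kappa\|r\|_\infty=o_P(n^{-1/2})$.

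Next, $\sqrt n\,P_\perp\widetilde Mu_0=n^{-1}\{P_\perp Z'^\top X't+\tau(f^\top t)P_\perp g\}$. The matrix $Z'P_\perp$ is independent of $X't=n\mu+Z't$. Hence $P_\perp Z'^\top X't=\|X't\|P_\perp g'$, where $g'$ is standard normal and independent of $g$. Moreover,

$$\|X't\|/n=\tau_o\sqrt\rho\,\{1+o_P(1)\},\qquad f^\top t/n=\sqrt\nu+O_P(n^{-1/2}),$$

and $P_\perp$ changes the entries of $g$ and $g'$ by $O_P(n^{-1/2})$. This proves the asserted expansion for $\sqrt n\,\tilde u$. In particular, $\|\tilde u\|_\infty=O_P(n^{-1/2})$.

It remains to compare $\hat u$ with $\tilde u$. Let $\lambda=\lambda_1(M)$. By Lemma 1 and (B.7), both $\|\hat u-\tilde u\|$ and $|\lambda-\tilde\lambda|/\theta$ are $O_P(n^{-1/2}+\delta)$. We have

$$\lambda(\hat u-\tilde u)=\widetilde M(\hat u-\tilde u)+P(E_0+E_1)\hat u+(\tilde\lambda-\lambda)\tilde u.$$

Here $\|\widetilde M\|_{2,\infty}=O_P(\omega+\theta/\sqrt n)$, $\|E_0\|=O_P(\theta/\sqrt n)$, $\|\hat u\|_\infty=o_P(1)$ and $\|E_1\|_{2,\infty}=o_P(\theta/\sqrt n)$. The projection $P$ at most doubles the maximum norm. By (B.7), every term on the right has maximum norm $o_P(\theta/\sqrt n)$. This proves Theorem 4.

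For nonrandom $\gamma$, the noise terms in Theorem 4 are i.i.d. normal with standard deviation $(t_+-t_-)/\sqrt{\mathrm{SNR}(\gamma)}$. In each class, their extremes are $\pm\sqrt{2\ell}\{1+o_P(1)\}$ standard deviations. Also $\sum_js_j^3/(2n)=(t_++t_-)/2+o_P(1)$. Under (i), neither class reaches this midpoint, and under (ii), both cross it. $\square$

**Proof of Proposition 1.** We show that changing one label greatly increases the posterior probability. Let $\tilde t_i=t_i/\sigma_i^2$. Given the other observations and labels, and given $t_j=a$, the law of $x_j$ is $N_d(a\hat\mu_j,(1+\varepsilon a+a^2v_j)I)$, where

$$v_j=\Big(d/\theta+\sum_{i\ne j}t_i\tilde t_i\Big)^{-1}=\frac{1+o_P(1)}{n\tau_o},\qquad\hat\mu_j=v_j\sum_{i\ne j}\tilde t_ix_i.$$

Condition on $(t,\mu)$, and take a set $\mathcal J$ of $\lceil n/\ell\rceil$ indices with $t_j=t_+$. For $j\in\mathcal J$, write $\hat\mu_j=v_j(m+m_j)$ with $m=\sum_{i\notin\mathcal J}\tilde t_ix_i$. The vectors $m$ and $m_j$ have laws $N_d(k\mu,kI)$ with $k\sim n$ and $k=O(n/\ell)$, respectively, and both are independent of $z_j$. Gaussian tail bounds give, uniformly in $j\in\mathcal J$,

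$$\|\hat\mu_j\|^2=\rho+o_P(\ell),\qquad\hat\mu_j^\top x_j=\rho t_++\sqrt\rho\,g'_j+o_P(\ell),\qquad g'_j=z_j^\top m/\|m\|.$$

Apply (T1) to the squared norm of the part of $z_j$ orthogonal to $m$. This gives $y_j=\sqrt\nu\,t_++g_j+o_P(1)$ uniformly, with all the $g_j,g'_j$ independent $N(0,1)$.

Since $\varepsilon=O(\sqrt{\ell/d})$ and $\sqrt d\,v_j\le\theta/\sqrt d=O(\ell/\sqrt n)$, the log-density of $x_j$ is, apart from terms free of $a$,

$$a(\hat\mu_j^\top x_j+\sqrt\nu\,y_j)-a^2(\rho+\nu)/2+o_P(\ell).$$

Changing $t_j$ to $t_-$ therefore changes the log-posterior by

$$-\sqrt{\mathrm{SNR}(\gamma_o)}\,\zeta_j-\mathrm{SNR}(\gamma_o)/2+o_P(\ell),\qquad\zeta_j=\frac{\sqrt\rho\,g'_j+\sqrt\nu\,g_j}{\sqrt{\rho+\nu}}.$$

As $\min_{\mathcal J}\zeta_j=-\sqrt{2\ell}\{1+o_P(1)\}$, the largest change tends to infinity in probability. So the posterior probability $\pi$ of the true labeling is $o_P(1)$. A partition corresponds to at most two labelings. Hence any procedure succeeds with probability at most $2\iota+\Pr(\pi>\iota)$, for every $\iota>0$. $\square$

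**Proof of Theorem 5.** Put $Y=X^\top X-dI$, so that $\|Y\|=O_P(n\omega\ell)$. We have

$$(n-1)\{\mathrm{tr}(S)-d\}=\mathbf 1^\top\psi-\mathbf 1^\top Y\mathbf 1/n,\qquad\hat\psi=P\psi-2PY\mathbf 1/n.$$

By (B.2), $\mathrm{tr}(S)=d+O_P(\omega\ell^2)$ and $\|\hat\psi\|^2=2nd(1+\nu)\{1+o_P(1)\}$. Replacing $\mathrm{tr}(S)$ by $d$ in $R(\gamma)/n$ costs $O_P(\Lambda\ell^3/n)$. Thus, uniformly on $\mathcal G$,

$$R(\gamma)/n=\lambda_1(M)-\tau(1+\nu)+o_P(\Lambda).$$

Let $\tau_S=d/\mathrm{tr}(S)=1+o_P(1)$. The rule (6) selects the smallest $\tau\ge\tau_S$ at which

$$\hat\Psi(\tau)=(\tau-\tau_S)R(\gamma)/n-\omega^2$$

is nonnegative. Its search interval contains $[\tau_S,2\tau_o]$ with probability tending to one.

(i) On this interval, (B.4) gives $\hat\Psi=\Psi+o_P(\omega^2)$, where

$$\Psi(\tau)=(\tau-1)\{\varphi(b)-\tau(1+\nu)\}-\omega^2.$$

The characteristic equation of $T$ can be written as $(b-1-\theta)(b-\tau)=(b-1)\tau\nu$. Substitution gives

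$$\Psi(\tau)=\begin{cases}\theta(\tau-\tau_o)(b-\tau)/(b-1),&b\ge1+\omega,\\-(1+\omega-\tau)^2-\tau(\tau-1)\nu,&b<1+\omega.\end{cases}$$

Since $b\ge\max\{1+\theta,\tau(1+\nu)\}$, we have $b-\tau\ge b\nu/(1+\nu)\ge c\omega$. In the second case $\theta<\omega$, so $\tau<1+\omega<\tau_o$. In that case also $\Psi\le-(b-\tau)^2$ for $\tau\ge1$.

Hence, for fixed $\iota\in(0,1)$, we have $\Psi\le-c\omega^2$ on $[1,(1-\iota)\tau_o]$ and $\Psi((1+\iota)\tau_o)\ge c\omega^2$. Between $\tau_S$ and $1$ we have $\hat\Psi=-\omega^2\{1+o_P(1)\}$. This proves $\hat\gamma/\gamma_o=1+o_P(1)$.

It follows that $M$ at $\hat\gamma$ differs from $\widetilde M$ at $\gamma_o$ by $o_P(\omega)$, and the proof of (4) applies. The conclusion holds along every sequence of parameters in $\mathcal P$, so the bound of Theorem 3 is attained.

(ii) The proof of Theorem 4 gives $\lambda_1(M)=\theta+\tau\nu+o_P(\theta)$ and $\tau=o(\theta)$. Hence $\hat\Psi(\tau)=\theta\{\tau-\tau_o+o_P(\tau_o)\}$ on $[\tau_S,2\tau_o]$, and $\hat\gamma/\gamma_o=1+o_P(1)$. Theorem 4 is uniform in $\kappa$, so the scores at $\hat\gamma$ and at $\gamma_o$ differ by $o_P(1)$ in maximum norm. The proof of Corollary 1(i) then applies. $\square$

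**Proof of Proposition 2.** At $\gamma=\mathrm{tr}(S)$, (B.4) gives $\lambda_1(M)-\lambda_2(M)\ge c\omega$, and hence $\hat\lambda_1-\hat\lambda_2\ge c/\omega$, with probability tending to one. With probability tending to one, all squared distances also exceed $d$. Then $\hat\lambda_1-\hat\lambda_2\le2\|K-I\|\le2ne^{-\tau}$ for every $\gamma>0$. The maximizer therefore has $\tau\le\log(Cn\omega)=o(\omega)$, whereas $\tau_o\asymp\omega$. By (3), $w\to1$, and Theorem 1 gives the result. $\square$

**Proof of Proposition 3.** Take $\sigma=1$ and $\Sigma$ diagonal. Then $\|\Sigma\|=O(1)$ and $d_1=\mathrm{tr}(\Sigma)\asymp d$. Use $e^{2d_1/\gamma}$ in place of $e^{2\tau}$ in $M$, and put $\psi_j=\|x_j\|^2-d_1$ and $\xi_j=(z_j^\top\Sigma z_j-d_1)/\sqrt{2d}$. For symmetric $Y$, the Hanson–Wright inequality and a net of the unit sphere give

$$\|Z^\top YZ-\mathrm{tr}(Y)I\|=O_P(\sqrt n\,\|Y\|_F+n\|Y\|).\tag{B.8}$$

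Thus (B.1), (B.2) and Steps 1–3 of the proof of Lemma 1 hold with $Z'=\Sigma^{1/2}Z$, $D=\mathrm{diag}(\sigma_j)$, $g=\xi$ and centering $d_1I$.

For Step 4, let $U_j=\Sigma^{1/2}(z_jz_j^\top-I)\Sigma^{1/2}$. Then

$$(z_i^\top\Sigma z_j)^2=d+\mathrm{tr}(U_i\Sigma)+\mathrm{tr}(U_j\Sigma)+\mathrm{tr}(U_iU_j).$$

The two middle terms form a matrix of norm $O_P(n\sqrt d)$. Let $B$ be the off-diagonal matrix of the last term. The covariance operator of $U_j$ is $Y\mapsto2\Sigma Y\Sigma$. So a term of $E\,\mathrm{tr}(B^4)$ with four distinct indices is at most $16\,\mathrm{tr}(\Sigma^4)^2=O(d^2)$. The other $O(n^3)$ terms are each $O(d^4)$. Hence $\|B\|=o_P(nd)$, so that $N\circ N=dJ+o_P(nd)$, and centering removes $J$. As $\sqrt\theta=o(\omega)$, we conclude that

$$M=n^{-1}P(Z^\top\Sigma Z-d_1I+\theta tt^\top+\tau ff^\top)P+o_P(\Lambda),\qquad f=\sqrt\nu\,t+\xi.$$

Split the ordered eigenvalues of $\Sigma$ into $k$ consecutive blocks of nearly equal size. Replace each by the root mean square of its block, and call the result $\Sigma'$. Then $\mathrm{tr}(\Sigma'^2)=d$ and $\|\Sigma-\Sigma'\|_F^2=O(d/k)$. Let $k\to\infty$ slowly. By (B.8), replacing $\Sigma$ by $\Sigma'$ in the centered Gram matrix and in $\xi$ changes the display by $o_P(\Lambda)$.

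Within each block, resample the lengths as in the proof of Lemma 1. The standardized Gram matrix of the block is then within $o_P(1)$ of a standardized Wishart matrix that is independent of the original lengths. The Wishart matrix is orthogonally invariant, and its spectral law and extreme eigenvalues tend to those of the semicircle law. It is therefore within $o_P(1)$ of a Gaussian orthogonal ensemble (GOE) matrix with the same eigenvectors. Applying (T1) to the lengths and summing over the independent blocks, we obtain

$$M=P\{\omega G_0+n^{-1}(\theta tt^\top+\tau ff^\top)\}P+o_P(\Lambda),\qquad f=\sqrt\nu\,t+g.$$

Here $G_0$ is a GOE matrix with off-diagonal variance $1/n$, and $g$ is an independent standard normal vector.

The law of the leading term is the same for every $\Sigma$, including $\Sigma=I$. Hence (B.4) and Theorem 1 carry over, and Theorem 2 is unchanged. The proof of Theorem 5(i) applies with $\mathrm{tr}(S)=d_1+O_P(\omega\ell^2)$, since $\tau_S-1=O_P(1)=o_P(\omega)$. $\square$
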